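\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Reg}{\textup{Net-Reg}}
\newcommand{\CCV}{\textup{Net-CCV}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Optimal Regret--Violation Trade-Off for High-Dimensional Distributed Bandit Convex Optimization with One-Point Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distributed bandit convex optimization with time-varying constraints, where each of $n$ agents observes one value of its loss function and one value of its constraint function per iteration. We determine, up to logarithmic factors, which pairs of static network regret and network cumulative constraint violation are achievable in high dimension. For $\mu$-strongly convex losses ($\mu\ge0$) on the unit ball of $\R^p$, regret $\varepsilon T$ over $T$ iterations is achievable exactly when $\varepsilon^3(\varepsilon+\mu)nT\gtrsim p^2$, and the least violation compatible with it is
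\[
\tilde\Theta\Big(\frac{p^2}{\sqrt n\,\varepsilon^2(\varepsilon+\mu)}+n^{1/4}p\sqrt T\Big).
\]
The lower bound holds for $\sqrt n\,p^2\le T\le p^3/n$ and for every algorithm, even with unlimited communication. The upper bound also holds for all longer horizons. It is attained by a distributed algorithm in which each agent stores and transmits $p+1$ numbers. For convex losses this algorithm has $\Oh(T^{3/4+g})$ regret and $\tilde\Oh(T^{3/4-3g})$ violation for $g\in[0,1/12]$, whereas the previous violation bound at the same regret was $\Oh(T^{1-g/2})$.
\end{abstract}

\section{Introduction}

Bandit convex optimization (BCO) models repeated decisions whose cost can be measured only after they are taken. At iteration $t$, a decision maker picks $x_t$ in a convex set $\X\subseteq\R^p$ and learns the single number $l_t(x_t)$, where $l_t$ is an unknown convex loss. Its static regret after $T$ iterations is
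\[
\sum_{t=1}^T l_t(x_t)-\min_{x\in\X}\sum_{t=1}^T l_t(x).
\]
The authors of \cite{FKM} estimate gradients from one sample and obtain $\Oh(\sqrt p\,T^{3/4})$ regret for Lipschitz losses on a ball. The authors of \cite{ADX} obtain $\tilde\Oh(T^{2/3})$ for strongly convex losses. Second-order methods now achieve $\tilde\Oh(p^{3/2}\sqrt T)$ \cite{BJLR,HZ}, which improves on \cite{FKM} once $T$ exceeds $p^4$. In high dimension the older rate is the true one: the authors of \cite{RH} prove an $\Omega(\sqrt p\,T^{3/4})$ lower bound for $p^2\le T\le p^{10/3}$.

Inequality constraints that may be violated at a cost were brought into online convex optimization in \cite{MJY}. For time-varying constraints $c_t(x)\le0$, that cost is measured by the cumulative constraint violation (CCV), $\sum_t\|[c_t(x_t)]_+\|$. With full information, the authors of \cite{SV} achieve $\Oh(\sqrt T)$ regret and $\Oh(\sqrt T\log T)$ CCV simultaneously, in any dimension. With bandit feedback, the authors of \cite{Sarkar} obtain $\tilde\Oh(T^{3/4})$ for both metrics. If constraint values are observed with Gaussian noise, the two metrics cannot both be polynomially sublinear \cite{Agg}. In the present paper all observed values are exact.

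In distributed BCO (DBCO), the losses and constraints are spread over a network of agents. The authors of \cite{YPS} treat one-point sampling of the losses with known static constraints. The authors of \cite{Yi} treat time-varying constraints with two-point sampling. The authors of \cite{Zhang}, whose work is our starting point, allow only one sample of the loss and one sample of the constraint. They establish $\Oh(T^{3/4+g})$ network regret and $\Oh(T^{1-g/2})$ network CCV for $g\in(0,1/4)$, and they attribute the large CCV to the weak feedback on the constraints.

No lower bound accompanies that result, which leaves two questions. Is a trade-off between regret and CCV inherent to one-point sampling, or can it be removed as in \cite{SV}? And how much does one-point sampling of the constraints really cost? We answer both in the high-dimensional regime. The contributions are as follows.

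\begin{itemize}
\item We propose a distributed algorithm that probes the loss rarely and probes the constraint at a random radius (Theorem~\ref{thm:upper}). For convex losses, its regret and CCV exponents range from $(3/4,3/4)$ to $(5/6,1/2)$. For strongly convex losses, they range from $(2/3,2/3)$ to $(3/4,1/2)$. The CCV exponents in \cite{Zhang} all exceed $7/8$.

\item We prove that the trade-off is inherent (Theorem~\ref{thm:lower}). For one agent, convex losses, large $p$ and $p^2\le T\le p^3$, the worst-case performance of every algorithm satisfies
\[
(\text{regret})^3\times\text{CCV}=\Omega(p^2T^3),\qquad \text{CCV}=\Omega(p\sqrt T).
\]
The second bound holds even when the losses are known. Thus one-point sampling of the constraints alone costs a factor $p$ over full information, up to logarithms.

\item The two theorems match up to logarithmic factors, jointly in the horizon, the dimension, the number of agents, the strong convexity parameter and the regret level (Corollary~\ref{cor:frontier}). Once the dimension is large, the optimal trade-off does not depend on the communication graph.
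\end{itemize}

TABLE~\ref{tab} compares the dependence on $T$ with related studies. Section~II formulates the problem. Section~III presents the algorithm and its guarantees. Section~IV gives the lower bounds and the optimal trade-off. Section~V concludes, and the theorems are proved in the Appendix.

\begin{table}[t]
\centering
\caption{Static regret and CCV bounds as functions of $T$.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|l|l|l}
\hline
Reference & Problem type & Feedback (loss, constraint) & Regret & CCV\\
\hline
\cite{SV} & Centralized, convex & Full, full & $\Oh(\sqrt T)$ & $\Oh(\sqrt T\log T)$\\
\cite{Sarkar} & Centralized, convex & Bandit & $\tilde\Oh(T^{3/4})$ & $\tilde\Oh(T^{3/4})$\\
\cite{YPS} & Distributed, convex & One-point, full (static) & $\Oh(T^{\max\{g,1-g/3\}})$ & $\Oh(T^{1-g/2})$, $g\in(0,1)$\\
\cite{Yi} & Distributed, convex & Two-point, two-point & $\Oh(T^{\max\{g,1-g\}})$ & $\Oh(T^{1-g/2})$, $g\in(0,1)$\\
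\cite{Zhang} & Distributed, convex & One-point, one-point & $\Oh(T^{3/4+g})$ & $\Oh(T^{1-g/2})$, $g\in(0,\frac14)$\\
\cite{Zhang} & Distributed, strongly convex & One-point, one-point & $\Oh(T^{2/3+4g/3})$ & $\Oh(T^{1-g/2})$, $g\in(0,\frac14)$\\
\hline
This paper & Distributed, convex & One-point, one-point & $\Oh(T^{3/4+g})$ & $\tilde\Oh(T^{3/4-3g})$, $g\in[0,\frac1{12}]$\\
This paper & Distributed, strongly convex & One-point, one-point & $\tilde\Oh(T^{2/3+g})$ & $\tilde\Oh(T^{2/3-2g})$, $g\in[0,\frac1{12}]$\\
\hline
\end{tabular}
\end{table}

\textbf{Notations:} $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. $\B^p$ and $\mathbb S^p$ are the unit ball and the unit sphere of $\R^p$. $\mathcal P_{\mathbb K}$ is the projection onto $\mathbb K$, $[\cdot]_+$ is the componentwise positive part, and $\mathbf 1$ is the all-ones vector. $A\preceq A'$ means that $A'-A$ is positive semidefinite. Constants in $\Oh$ and $\Omega$ are absolute unless some parameters are declared fixed. A tilde also hides powers of $\log T$.

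\section{Problem Formulation}

We use the model of \cite{Zhang}. There are $n$ agents, connected at iteration $t$ by a directed graph $([n],\mathcal E_t)$, where $(j,i)\in\mathcal E_t$ means that $i$ hears $j$. Before the first iteration, an adversary fixes local loss functions $l_{i,t}:\X\to\R$ and local constraint functions $c_{i,t}:\X\to\R^{m_i}$. At iteration $t$, agent $i$ selects $x_{i,t}\in\X$ and observes only $l_{i,t}(x_{i,t})$ and $c_{i,t}(x_{i,t})$.

Let $l_t=\frac1n\sum_j l_{j,t}$, let $c_t$ be the concatenation of $c_{1,t},\dots,c_{n,t}$, and let $\mathcal X_T=\{x\in\X:c_t(x)\le0\text{ for all }t\in[T]\}$. The static network regret and the network CCV are
\begin{align*}
\Reg&=\frac1n\sum_{i=1}^n\sum_{t=1}^T l_t(x_{i,t})-\min_{y\in\mathcal X_T}\sum_{t=1}^T l_t(y),&
\CCV&=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[c_t(x_{i,t})]_+\|.
\end{align*}
The assumptions below are those of \cite{Zhang}, with the variable and the functions rescaled.

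\begin{assumption}\label{as:fun}
(a) $\X$ is closed and convex, and $r\B^p\subseteq\X\subseteq\B^p$ for a known $r>0$.

(b) Each $l_{i,t}$ is $1$-Lipschitz, $|l_{i,t}|\le1$, and $l_{i,t}-\frac\mu2\|\cdot\|^2$ is convex for a known $\mu\in[0,1]$. The choice $\mu=0$ covers all convex losses.

(c) Each $c_{i,t}$ is $1$-Lipschitz, has convex components, and satisfies $\|c_{i,t}\|\le1$. The set $\mathcal X_T$ is nonempty.
\end{assumption}

\begin{assumption}\label{as:graph}
The mixing matrices $W_t$ are doubly stochastic. For some $\omega\in(0,1)$, $[W_t]_{ij}\ge\omega$ if $(j,i)\in\mathcal E_t$ or $i=j$, and $[W_t]_{ij}=0$ otherwise. For some integer $B\ge1$, the union of any $B$ consecutive graphs is strongly connected.
\end{assumption}

Let $\|A\|_*$ be the largest absolute row or column sum of a matrix $A$. The graphs enter our bounds only through a known number $\chi\ge1$ with
\begin{equation}\label{eq:chi}
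\chi\ge\sum_{k\ge0}\sup_{t}\big\|W_{t+k-1}\cdots W_t-\tfrac1n\mathbf 1\mathbf 1^\top\big\|_*,
\end{equation}
where the empty product is the identity. Under Assumption~\ref{as:graph}, every entry of the $k$th matrix in \eqref{eq:chi} is at most $(1-\omega/4n^2)^{k/B-2}$ in absolute value \cite{NOOT}. Hence one can always take $\chi=\Oh(n^3B/\omega)$.

The lower bounds apply to a class much larger than that of distributed algorithms.

\begin{definition}\label{def:alg}
A \emph{one-point algorithm} selects each $x_{i,t}\in\X$ as a measurable function of a shared random seed and of the values observed by all agents before iteration $t$. An instance is \emph{admissible} if it satisfies Assumption~\ref{as:fun}. The algorithm \emph{achieves} $(\varepsilon,V)$ if $\E[\Reg]\le\varepsilon T$ and $\E[\CCV]\le V$ on every admissible instance.
\end{definition}

\section{Proposed Distributed Algorithm and Performance Analysis}

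\subsection{Proposed Distributed Algorithm}

Agent $i$ keeps a vector $z_{i,t}$ and a weight $w_{i,t}>0$, which define its center $e_{i,t}=\mathcal P_\X(z_{i,t}/w_{i,t})$. It plays a perturbation of the center with a random radius $s_{i,t}$. The design rests on three observations.

First, every perturbation may violate the constraints, so the loss should be probed as rarely as possible. We probe it with probability $q$, at the largest radius $\Delta$ that the target regret tolerates.

Second, the constraint feedback does not have a fixed noise level. The function $h_{i,t}=\|[c_{i,t}]_+\|$ vanishes at the benchmark, and a violation of size $h$ is best corrected by a probe whose radius is of order $h$. Since $h$ is not known in advance, the agent draws a dyadic radius $s$ with probability $\delta/s$. Each radius then costs only $\Oh(\delta)$ per iteration. The observed violation, divided by $s$, is passed through the ramp
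\[
\psi(\tau)=\min\{1,[\tau-3]_+/9\}.
\]
The ramp ignores violations that the probe itself could have caused, and it saturates at violations that belong to a larger radius.

Third, detected violations increase the weight multiplicatively. This reduces the influence of the loss while keeping the size of the constraint steps. It is a consensus version of the exponential penalty of \cite{SV}, placed inside the distributed dual averaging scheme of \cite{DAW}. The gradient estimator is that of \cite{FKM}. Exploration at many scales appears, in a different form, in \cite{BE}.

The only free parameter is $\Delta\in(0,1/2]$. Put
\begin{equation}\label{eq:par}
\Gamma=\frac{p(p+n\chi)}{r^2},\qquad
S=\sum_{t=1}^T\frac1{\Delta T+\mu(t-1)},\qquad
q=\frac{\Gamma S}{n\Delta^3T},\qquad
\kappa=\frac n{2000\,\Gamma}.
\end{equation}
Let $\delta$ be the largest integer power of $2$ not exceeding $\frac1{32}\big(\Gamma/(\sqrt n\,T)\big)^{1/2}$, and let $\mathcal S=\{4\delta,8\delta,16\delta,\dots,1/8\}$. If $T\ge\sqrt n\,\Gamma$, then $\mathcal S$ is nonempty and $\sum_{s\in\mathcal S}\delta/s<1/2$.

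We always have $S\le1/\Delta$. If $\mu>0$ and $\Delta\ge1/T$, we also have $S\le1+\mu^{-1}\log(1+\mu/\Delta)$. Hence
\begin{equation}\label{eq:S}
S=\frac1\Delta\ \text{ if }\mu=0,\qquad
S=\Oh\Big(\frac{\log T}{\Delta+\mu}\Big)\ \text{ if }\Delta\ge\frac1T.
\end{equation}

\begin{algorithm}[t]
\caption{Distributed One-Point Algorithm with Multi-Scale Constraint Probes}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\Delta$ and the parameters defined above.
\STATE \textbf{Initialize:} $z_{i,1}=0$ and $w_{i,1}=\Delta T$ for $i\in[n]$.
\FOR{$t=1,\dots,T$, and for $i=1,\dots,n$ in parallel}
\STATE Draw $u_{i,t}$ uniformly from $\mathbb S^p$. Independently, choose
\STATE \quad a \emph{loss probe} with $s_{i,t}=\Delta$, with probability $q$;
\STATE \quad a \emph{constraint probe} with $s_{i,t}=s$, with probability $\delta/s$ for each $s\in\mathcal S$;
\STATE \quad no probe, with $s_{i,t}=0$, otherwise.
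\STATE Set $e_{i,t}=\mathcal P_\X(z_{i,t}/w_{i,t})$ and select $x_{i,t}=(1-s_{i,t})e_{i,t}+s_{i,t}\,r\,u_{i,t}$.
\STATE On a loss probe set $g^l_{i,t}=\frac{p}{r\Delta q}\,l_{i,t}(x_{i,t})\,u_{i,t}$. Otherwise set $g^l_{i,t}=0$.
\STATE On a constraint probe set $\psi_{i,t}=\psi\big(\|[c_{i,t}(x_{i,t})]_+\|/s_{i,t}\big)$. Otherwise set $\psi_{i,t}=0$.
\STATE Exchange $(z_{i,t},w_{i,t})$ with the neighbors and update
\begin{align*}
g^c_{i,t}&=\tfrac{\kappa p}{r}\,w_{i,t}\,s_{i,t}\,\psi_{i,t}\,u_{i,t},& g_{i,t}&=g^l_{i,t}+g^c_{i,t},\\
\beta^c_{i,t}&=\tfrac{\kappa}{200}\,w_{i,t}\,s_{i,t}^2\,\psi_{i,t},& \beta_{i,t}&=\mu+\beta^c_{i,t},\\
z_{i,t+1}&=\textstyle\sum_j[W_t]_{ij}z_{j,t}+\beta_{i,t}e_{i,t}-g_{i,t},&
w_{i,t+1}&=\textstyle\sum_j[W_t]_{ij}w_{j,t}+\beta_{i,t}.
\end{align*}
\ENDFOR
\STATE \textbf{Output:} $\{x_{i,t}\}$.
\end{algorithmic}
\end{algorithm}

The method is stated as Algorithm~\ref{alg}. Its random draws are independent across agents and iterations. Each $x_{i,t}$ lies in $\X$ by convexity.

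\subsection{Network Regret and CCV}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:fun} and \ref{as:graph} hold and $T\ge\sqrt n\,\Gamma$. Choose any $\Delta\in(0,1/2]$ for which $q\le1/2$. Then Algorithm~\ref{alg} satisfies
\begin{align}
\E[\Reg]&\le17\Delta T+2\delta T\log_2(1/\delta)=\Oh(\Delta T\log T),\label{eq:ub-reg}\\
\E[\CCV]&\le\frac{2\Gamma S}{\sqrt n\,\Delta^2}+\Oh\big(n^{1/4}\sqrt{\Gamma T}\,\log T\big).\label{eq:ub-ccv}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Taking $\Delta=(2\Gamma/(nT))^{1/4}T^g$ when $\mu=0$, and $\Delta=T^{g-1/3}\log T$ when $\mu>0$, gives the last two rows of TABLE~\ref{tab}.

\begin{corollary}\label{cor:rates}
Fix the network, $p$, $r$, $\mu$ and $g\in[0,1/12]$, and let $T\to\infty$. If $\mu=0$, Algorithm~\ref{alg} attains
\[
\E[\Reg]=\Oh(T^{3/4+g}),\qquad \E[\CCV]=\tilde\Oh(T^{3/4-3g}).
\]
If $\mu>0$, it attains
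\[
\E[\Reg]=\tilde\Oh(T^{2/3+g}),\qquad \E[\CCV]=\tilde\Oh(T^{2/3-2g}).
\]
\end{corollary}

\begin{remark}
Algorithm~\ref{alg} uses the same feedback and the same number of projections as the algorithm of \cite{Zhang}, and it transmits one more scalar. It needs neither Slater's condition nor shared randomness. It does need $n$, $\chi$ and $\mu$, which the algorithm of \cite{Zhang} does not use. Knowledge of $T$ can be removed from Corollary~\ref{cor:rates} by restarting at iterations $2,4,8,\dots$, because the benchmark is feasible in every epoch.
\end{remark}

\section{Lower Bounds and the Optimal Trade-Off}

We next show that both terms in \eqref{eq:ub-ccv} are necessary, and so is the restriction $q\le1/2$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $p_0$ with the following property. Let $\X=\B^p$, $p\ge p_0$, $\sqrt n\,p^2\le T\le p^3/n$, $\mu\in[0,1/2]$ and $\varepsilon>0$. If a one-point algorithm achieves $(\varepsilon,V)$, even just for scalar constraints, then
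\begin{align}
\varepsilon^3(\varepsilon+\mu)\,nT&\ge c\,p^2,\label{eq:lb-reg}\\
V&\ge c\Big(\frac{p^2}{\sqrt n\,\varepsilon^2(\varepsilon+\mu)}+n^{1/4}p\sqrt T\Big).\label{eq:lb-ccv}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{remark}
In the hard instances, the feasible points lie on the graph of a hidden linear map. The agents know a point of this graph, but they need about $p^3$ samples to learn its directions. Until then, every informative perturbation leaves the graph. Lemma~\ref{lem:key} quantifies this with Hardy's inequality.

The idea of hiding a linear map and tracking Fisher information is due to \cite{RH}, where the map is hidden in the loss. For $n=1$ and $\mu=0$, inequality \eqref{eq:lb-reg} is the rate proved there. The main new statement is \eqref{eq:lb-ccv}. The way we conceal later stages of the instance resembles the wall construction of \cite{BJLLS}.
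\end{remark}

Let $V^*(\varepsilon)$ be the infimum of all $V$ such that some one-point algorithm achieves $(\varepsilon,V)$.

\begin{corollary}\label{cor:frontier}
Let $\X=\B^p$, $p\ge\max\{p_0,n\chi\}$, $2\sqrt n\,p^2\le T\le p^3/n$, $\mu\in[0,1/2]$ and $\varepsilon\in(0,1]$. If $\varepsilon^3(\varepsilon+\mu)nT<cp^2$, no algorithm guarantees regret $\varepsilon T$. If $\varepsilon^3(\varepsilon+\mu)nT\ge Cp^2\log^5T$ for a suitable absolute constant $C$, then
\[
V^*(\varepsilon)=\tilde\Theta\Big(\frac{p^2}{\sqrt n\,\varepsilon^2(\varepsilon+\mu)}+n^{1/4}p\sqrt T\Big),
\]
and Algorithm~\ref{alg} attains this rate.
\end{corollary}

\begin{proof}
The negative statements are Theorem~\ref{thm:lower}. For the upper bound, note that $\Gamma\le2p^2$, and take $\Delta=\varepsilon/(C'\log T)$ with $C'$ large enough that \eqref{eq:ub-reg} is at most $\varepsilon T$. For large $C$, the hypothesis gives $\Delta\ge1/T$ and then, by \eqref{eq:S}, $q\le1/2$. Now apply \eqref{eq:ub-ccv}.
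\end{proof}

The result also identifies the best exponents among guarantees that hold in every dimension. Fix the network and $\mu\in[0,1/2]$. Call a pair $a,b>0$ \emph{attainable} if, on $\B^p$ and uniformly over all $p\ge2$ and $T\ge p^2$, one can guarantee
\[
\E[\Reg]=\tilde\Oh\big(T(p^2/T)^a\big),\qquad \E[\CCV]=\tilde\Oh\big(T(p^2/T)^b\big).
\]

\begin{corollary}\label{cor:exp}
If $\mu=0$, the pair $(a,b)$ is attainable if and only if $a\le1/4$, $b\le1/2$ and $3a+b\le1$. If $\mu>0$, it is attainable if and only if $a\le1/3$, $b\le1/2$ and $2a+b\le1$.
\end{corollary}

\begin{proof}
For necessity, apply Theorem~\ref{thm:lower} with $T=\lfloor p^3/n\rfloor$ and let $p\to\infty$. For sufficiency, apply Theorem~\ref{thm:upper} with $\Gamma=\Oh(p^2)$ and $\Delta=C'(p^2/T)^a\log T$, where $C'$ is large enough that $q\le1/2$. If $\Delta>1/2$ or $T<\sqrt n\,\Gamma$, then $T/p^2$ is polylogarithmic, and the trivial bounds $2T$ and $\sqrt n\,T$ suffice.
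\end{proof}

\begin{remark}
Some upper limit on $T$ is needed in Theorem~\ref{thm:lower}. Without constraints, \cite{BJLR} already beats \eqref{eq:lb-reg} when $n=1$, $\mu=0$ and $T\gg p^4$. Theorem~\ref{thm:upper} remains valid for $nT>p^3$, but we do not claim that it is optimal there. No attempt has been made to optimize the absolute constants.
\end{remark}

\section{Conclusions}

This paper determined the optimal trade-off between static network regret and network CCV for high-dimensional DBCO with one-point sampling of the losses and the constraints. The two metrics are polynomially in conflict, and the CCV cannot fall below order $n^{1/4}p\sqrt T$. A simple distributed algorithm attains the whole trade-off up to logarithmic factors. The sharp dependence on the dimension for $nT>p^3$, and the corresponding high-dimensional trade-off for dynamic regret, are not settled here.

\appendices

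\section{Useful Lemmas}

The following classical facts are used in the proofs.

\begin{lemma}\label{lem:basic}
(a) Let $\phi:\B^p\to\R$ be Lipschitz, and let $u$ and $v$ be uniform on $\mathbb S^p$ and $\B^p$. Then
\[
\E[\phi(u)u]=\tfrac1p\E[\nabla\phi(v)],\qquad
\E[\phi(u)]=\E\big[\phi(v)+\tfrac1p\langle\nabla\phi(v),v\rangle\big].
\]

(b) (Hardy) Let $d\ge3$, and let $\phi:\R^d\to\R$ be Lipschitz with compact support. For every $w_0\in\R^d$,
\[
\int\frac{\phi(w)^2}{\|w-w_0\|^2}\,dw\le\frac4{(d-2)^2}\int\|\nabla\phi(w)\|^2\,dw.
\]

(c) (Cram\'er--Rao) Let $\theta\in\R^d$ have a density $P$ such that $\sqrt P$ is Lipschitz with compact support. Let $J=\E[\nabla\log P(\theta)\nabla\log P(\theta)^\top]$. For every $\hat\theta\in\R^d$ and every matrix $Q$ with orthonormal columns,
\[
\E\|\theta-\hat\theta\|^2\ge\tr\,(Q^\top JQ)^{-1}.
\]
\end{lemma}

\begin{proof}
Part (a) is the divergence theorem, applied to $\phi$ times a constant vector and to the field $\phi(v)v$.

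For (b), take $w_0=0$, expand $\int\|\nabla\phi+\frac{d-2}2\phi\,w/\|w\|^2\|^2\ge0$, and integrate the cross term by parts using $\operatorname{div}(w/\|w\|^2)=(d-2)/\|w\|^2$.

For (c), integration by parts gives $\E[\langle v,\theta-\hat\theta\rangle\langle v,\nabla\log P(\theta)\rangle]=-1$ for every unit vector $v$. Hence $\E\langle v,\theta-\hat\theta\rangle^2\ge1/(v^\top Jv)$. Sum this over $v=Qv'$, where $v'$ runs through an orthonormal eigenbasis of $Q^\top JQ$.
\end{proof}

\section{The Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $y\in\mathcal X_T$ be the optimal static decision. Each $h_{i,t}=\|[c_{i,t}]_+\|$ is convex and $1$-Lipschitz, takes values in $[0,1]$, and vanishes at $y$. Write $\E_t$ for expectation given all draws before iteration $t$. A bar denotes an average over agents. Put
\[
\tilde e_t=\mathcal P_\X(\bar z_t/\bar w_t),\qquad
\eta_{i,t}=\|e_{i,t}-\tilde e_t\|,\qquad
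\zeta_{i,t}=\|g_{i,t}\|+2\beta_{i,t},\qquad
\nu=\frac1n+\frac\chi p=\frac{r^2\Gamma}{np^2}.
\]
Let $s_0=\E[s_{i,t}]=q\Delta+\delta|\mathcal S|$, which is at most $1/2$.

By double stochasticity, $\bar w_{t+1}=\bar w_t+\bar\beta_t\ge\bar w_t+\mu$. Together with \eqref{eq:par}, $\Gamma\ge np\chi$ and $\Delta^2q\le1/8$, this gives
\begin{equation}\label{eq:simple}
\sum_{t=1}^T\frac1{\bar w_t}\le S,\qquad \kappa\le\frac1{2000\,p\chi},\qquad p\chi S\le\frac{\Delta T}8.
\end{equation}

We first analyze a single probe. The important point is \eqref{eq:c-var}: the second moment of the constraint step is bounded by its own drift $D_{i,t}$, with no additive error.

\begin{lemma}\label{lem:probe}
Fix $i$ and $t$, and omit these indices. We have $\|\E_tg^l\|\le1$ and
\begin{equation}\label{eq:l-drift}
\langle\E_tg^l,\tilde e-y\rangle\ge l_{i,t}(\tilde e)-l_{i,t}(y)+\tfrac\mu2\|e-y\|^2-8\Delta-2\eta.
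\end{equation}
Moreover, there is $D=D_{i,t}\ge0$, determined by the draws before iteration $t$, such that
\begin{align}
\langle\E_tg^c,\tilde e-y\rangle&\ge\tfrac34D-\tfrac1{18}\kappa w\eta^2,\qquad
\|\E_tg^c\|^2\le\tfrac1{18}\kappa wD,\label{eq:c-drift}\\
\kappa w\,\E_t[s_{i,t}^2\psi_{i,t}]&\le19D,\label{eq:c-var}\\
h(e)&\le56\delta+\tfrac{28}\delta\,\E_t[s_{i,t}^2\psi_{i,t}].\label{eq:c-detect}
\end{align}
\end{lemma}

\begin{proof}
For $v\in\B^p$ let $x_{s,v}=(1-s)e+srv$. Then $\|x_{s,v}-e\|\le2s$, with strict inequality when $\|v\|<1$. Below, $v$ is uniform on $\B^p$ and $u$ is uniform on $\mathbb S^p$.

By Lemma~\ref{lem:basic}(a), $\E_tg^l=\E_v[\nabla l_{i,t}(x_{\Delta,v})]$, which has norm at most $1$. At $x=x_{\Delta,v}$, strong convexity gives
\[
\langle\nabla l_{i,t}(x),\tilde e-y\rangle\ge l_{i,t}(x)-l_{i,t}(y)+\tfrac\mu2\|x-y\|^2-\|x-\tilde e\|.
\]
Now \eqref{eq:l-drift} follows from the Lipschitz property, $\|x-\tilde e\|\le2\Delta+\eta$ and $\|x-y\|^2\ge\|e-y\|^2-8\Delta$.

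Let $\psi'$ equal $1/9$ on $(3,12)$ and $0$ elsewhere. The function $\phi_s(v)=\psi(h(x_{s,v})/s)$ is Lipschitz, and $\nabla\phi_s(v)=r\psi'(h(x_{s,v})/s)\nabla h(x_{s,v})$ almost everywhere. Define
\[
a_s=\E_v[\psi'(h(x_{s,v})/s)]\in[0,\tfrac19],\qquad A=\sum_{s\in\mathcal S}sa_s,\qquad D=\kappa\delta wA.
\]
Note that $\sum_{s\in\mathcal S}a_s/s\le1/(18\delta)$. By Lemma~\ref{lem:basic}(a),
\[
\E_tg^c=\kappa\delta w\sum_{s\in\mathcal S}\E_v\big[\psi'(h(x_{s,v})/s)\nabla h(x_{s,v})\big].
\]
If $\psi'$ is positive at $x=x_{s,v}$, then $h(x)>3s$. Since $h(y)=0$, convexity gives
\[
\langle\nabla h(x),\tilde e-y\rangle\ge h(x)-\|x-\tilde e\|\ge s-\eta\ge\tfrac34s-\eta^2/s.
\]
This proves the first part of \eqref{eq:c-drift}. The second part follows from $(\sum_sa_s)^2\le A\sum_sa_s/s$.

Next, $\E_t[s_{i,t}^2\psi_{i,t}]=\delta\sum_ss\,\E_u[\phi_s(u)]$. Consider a radius $s\ge h(e)/10$. Then $h(x_{s,v})<12s$ for $\|v\|<1$, and $\psi\le9\psi'$ on $[0,12)$. The second identity of Lemma~\ref{lem:basic}(a) therefore gives $\E_u[\phi_s(u)]\le9a_s+a_s$. These radii contribute at most $10A$ to the sum.

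Suppose that $\mathcal S$ also contains radii below $h(e)/10$. Let $s^*$ be the least element of $\mathcal S$ with $s^*\ge h(e)/10$, which exists because $h\le1$. Then $5s^*<h(e)\le10s^*$, so $a_{s^*}=1/9$. The radii below $s^*$ contribute at most $\sum_{s<s^*}s\le s^*\le9A$. This proves \eqref{eq:c-var}.

Finally, if $h(e)\ge56\delta$, there is $s\in\mathcal S$ with $14s\le h(e)<28s$. For this radius $\phi_s\equiv1$, so $\E_t[s_{i,t}^2\psi_{i,t}]\ge\delta s\ge\delta h(e)/28$. This proves \eqref{eq:c-detect}.
\end{proof}

We next bound the disagreement between the agents.

\begin{lemma}\label{lem:cons}
For all $i$ and $t$, $\bar w_t/2\le w_{i,t}\le2\bar w_t$. Moreover, for $m\in\{1,2\}$,
\begin{equation}\label{eq:cons}
\sum_{t=1}^T\sum_{i=1}^n\bar w_t^{\,2-m}\eta_{i,t}^2\le\chi^2\sum_{t=1}^T\sum_{i=1}^n\frac{\zeta_{i,t}^2}{\bar w_t^{\,m}}.
\end{equation}
\end{lemma}

\begin{proof}
For $k<t$ let $\Phi^{t,k}=W_{t-1}\cdots W_{k+1}-\frac1n\mathbf 1\mathbf 1^\top$. Its rows sum to zero, so unrolling the updates gives
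\[
w_{i,t}-\bar w_t=\sum_{k<t}\sum_j\Phi^{t,k}_{ij}\beta^c_{j,k},\qquad
z_{i,t}-\bar z_t=\sum_{k<t}\sum_j\Phi^{t,k}_{ij}(\beta_{j,k}e_{j,k}-g_{j,k}).
\]
If the first claim holds before iteration $t$, then $\beta^c_{j,k}\le\kappa\bar w_t/100$ for $k<t$. Hence $|w_{i,t}-\bar w_t|\le\chi\kappa\bar w_t/100\le\bar w_t/2$, and the first claim follows by induction.

The two projections satisfy $\langle w_{i,t}e_{i,t}-z_{i,t},\tilde e_t-e_{i,t}\rangle\ge0$ and $\langle\bar w_t\tilde e_t-\bar z_t,e_{i,t}-\tilde e_t\rangle\ge0$. Adding these inequalities yields
\[
\bar w_t\eta_{i,t}\le\|z_{i,t}-\bar z_t\|+|w_{i,t}-\bar w_t|\le\sum_{k<t}\sum_j|\Phi^{t,k}_{ij}|\,\zeta_{j,k}.
\]
By the Cauchy--Schwarz inequality and the row sums in \eqref{eq:chi}, $\bar w_t^2\eta_{i,t}^2\le\chi\sum_{k<t}\sum_j|\Phi^{t,k}_{ij}|\zeta_{j,k}^2$. Divide by $\bar w_t^{\,m}\ge\bar w_k^{\,m}$, sum over $i$ and $t$, and use the column sums in \eqref{eq:chi}.
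\end{proof}

We can now prove Theorem~\ref{thm:upper}. Define
\[
\mathcal D=\frac1n\E\sum_{t,i}D_{i,t},\qquad
Z=\frac\nu n\E\sum_{t,i}\frac{\zeta_{i,t}^2}{\bar w_t},\qquad
M=\E\sum_{t,i}s_{i,t}^2\psi_{i,t}.
\]

\textbf{(i) Second moments.} We have $2\beta^c_{i,t}\le\|g^c_{i,t}\|$, and at most one of $g^l_{i,t}$ and $g^c_{i,t}$ is nonzero. Hence $\zeta_{i,t}^2\le2\|g^l_{i,t}\|^2+8\|g^c_{i,t}\|^2+8$. The number $p^2/(r^2\Delta^2q)=\Delta T/(\nu S)$ bounds both $\E_t\|g^l_{i,t}\|^2$ and $8$. Also $\nu\kappa p^2/r^2=1/2000$. Therefore
\begin{equation}\label{eq:zeta}
\nu\,\E_t[\zeta_{i,t}^2]\le\frac{3\Delta T}S+\frac{\kappa w_{i,t}^2}{250}\,\E_t[s_{i,t}^2\psi_{i,t}].
\end{equation}
From \eqref{eq:simple}, \eqref{eq:c-var}, \eqref{eq:zeta} and $w_{i,t}\le2\bar w_t$, we get
\begin{equation}\label{eq:Z}
Z\le3\Delta T+\mathcal D/6,\qquad \E_t[\beta^c_{i,t}]\le D_{i,t}/10.
\end{equation}

\textbf{(ii) The network regret bound.} Define
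\[
f_t(x)=\frac1n\sum_i\Big(\langle g_{i,t},x\rangle+\frac{\beta_{i,t}}2\|x-e_{i,t}\|^2\Big),\qquad
F_t(x)=\frac{\Delta T}2\|x\|^2+\sum_{k<t}f_k(x).
\]
Up to a constant, $F_t(x)=\frac{\bar w_t}2\|x\|^2-\langle\bar z_t,x\rangle$. Thus $\tilde e_t$ minimizes $F_t$ over $\X$. Strong convexity of $F_t$ and convexity of $f_t$ give
\[
\min_\X F_{t+1}\ge\min_\X F_t+f_t(\tilde e_t)-\frac{\|\nabla f_t(\tilde e_t)\|^2}{2\bar w_t}.
\]
Summing over $t$ and using $\min_\X F_{T+1}\le F_{T+1}(y)$, we obtain
\begin{equation}\label{eq:ftl}
\sum_t\big(f_t(\tilde e_t)-f_t(y)\big)\le\frac{\Delta T}2+\sum_t\frac{\|\nabla f_t(\tilde e_t)\|^2}{2\bar w_t}.
\end{equation}

The gradient $\nabla f_t(\tilde e_t)$ is the average of the conditionally independent vectors $G_i=g_{i,t}+\beta_{i,t}(\tilde e_t-e_{i,t})$, and $\|G_i\|\le\zeta_{i,t}$. By Lemma~\ref{lem:probe}, \eqref{eq:Z} and $\beta^c_{i,t}\le\kappa w_{i,t}/200$,
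\[
\|\E_tG_i\|^2\le\big(3+\|\E_tg^c_{i,t}\|+2\E_t\beta^c_{i,t}\big)^2\le27+\tfrac15\kappa w_{i,t}D_{i,t}\le27+\tfrac1{10}\bar w_tD_{i,t}.
\]
Independence gives $\E_t\|\nabla f_t(\tilde e_t)\|^2\le\frac1n\sum_i\|\E_tG_i\|^2+\frac1{n^2}\sum_i\E_t[\zeta_{i,t}^2]$. Since $1/n\le\nu$ and $S\le\Delta T/8$, inequality \eqref{eq:ftl} yields
\begin{equation}\label{eq:ftl2}
\E\sum_t\big(f_t(\tilde e_t)-f_t(y)\big)\le\tfrac52\Delta T+\tfrac12Z+\tfrac1{20}\mathcal D.
\end{equation}

In the other direction, drop the nonnegative quadratic terms of $f_t(\tilde e_t)$. By \eqref{eq:l-drift}, \eqref{eq:c-drift}, \eqref{eq:Z} and $\|e_{i,t}-y\|\le2$,
\[
\E_t[f_t(\tilde e_t)-f_t(y)]\ge l_t(\tilde e_t)-l_t(y)-8\Delta+\frac1n\sum_i\Big(\tfrac{11}{20}D_{i,t}-2\eta_{i,t}-\tfrac1{18}\kappa w_{i,t}\eta_{i,t}^2\Big).
\]
Also $l_t(x_{i,t})\le l_t(\tilde e_t)+\eta_{i,t}+2s_{i,t}$. The disagreement terms in these two inequalities satisfy
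\[
3\eta_{i,t}+\tfrac1{18}\kappa w_{i,t}\eta_{i,t}^2\le\frac{\bar w_t\eta_{i,t}^2}{p\chi}+\frac{9p\chi}{2\bar w_t}.
\]
Average over $i$, sum over $t$ and take expectations. By \eqref{eq:cons} with $m=1$, the bound $\chi/p\le\nu$ and \eqref{eq:simple}, the result is at most $Z+\Delta T$. Combining this with \eqref{eq:ftl2} gives
\[
\E[\Reg]+\tfrac12\mathcal D\le\tfrac{23}2\Delta T+2s_0T+\tfrac32Z.
\]
By \eqref{eq:Z},
\begin{equation}\label{eq:main}
\E[\Reg]+\tfrac14\mathcal D\le16\Delta T+2s_0T.
\end{equation}
As $s_0\le\Delta/2+\delta\log_2(1/\delta)$, the inequality in \eqref{eq:ub-reg} follows.

To simplify it, note that $S\ge2/3$. Hence $q\le1/2$ and $T\ge\sqrt n\,\Gamma$ give $\Delta^3\ge\Gamma/(nT)\ge\delta^3$. Since $\Gamma\ge n$, we also have $1/\delta\le64\sqrt T$. Therefore $\delta\le\Delta$, and both $\log(1/\delta)$ and $\log(1/\Delta)$ are $\Oh(\log T)$. This completes the proof of \eqref{eq:ub-reg}.

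\textbf{(iii) The network CCV bound.} Since $\Reg\ge-2T$, inequality \eqref{eq:main} gives $\mathcal D\le44T$. By \eqref{eq:Z},
\[
\E[\bar w_{T+1}]\le\Delta T+\mu T+\mathcal D/10\le6T.
\]
On the other hand, $w_{i,t}\ge\bar w_t/2$ and $\log(1+\tau)\ge\tau/2$ on $[0,1]$ imply
\[
\log\frac{\bar w_{t+1}}{\bar w_t}\ge\frac\kappa{800n}\sum_is_{i,t}^2\psi_{i,t}.
\]
Summing over $t$ and applying Jensen's inequality, we get
\begin{equation}\label{eq:M}
\kappa M\le800n\log(6/\Delta),\qquad\text{so that}\qquad M=\Oh(\Gamma\log T).
\end{equation}
Next use \eqref{eq:cons} with $m=2$, together with \eqref{eq:zeta}, $\bar w_t\ge\Delta T$ and $n\chi^2/\nu\le np\chi\le\Gamma$:
\begin{equation}\label{eq:eta}
\E\sum_{t,i}\eta_{i,t}^2\le\frac{\chi^2}\nu(3n+\kappa M)=\Oh(\Gamma\log T).
\end{equation}

We have $\|[c_t(x_{i,t})]_+\|^2=\sum_jh_{j,t}(x_{i,t})^2$ and $h_{j,t}(x_{i,t})\le h_{j,t}(e_{j,t})+\eta_{j,t}+\eta_{i,t}+2s_{i,t}$. By \eqref{eq:c-detect} and the triangle inequality,
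\[
\|[c_t(x_{i,t})]_+\|\le\frac{28}\delta\sum_j\E_t[s_{j,t}^2\psi_{j,t}]+\sqrt n\,(56\delta+\eta_{i,t}+2s_{i,t})+\Big(\sum_j\eta_{j,t}^2\Big)^{1/2}.
\]
Average over $i$, sum over $t$, and apply the Cauchy--Schwarz inequality:
\[
\E[\CCV]\le\frac{28M}\delta+\sqrt n\,T\big(56\delta+2\delta|\mathcal S|+2q\Delta\big)+2\Big(T\,\E\sum_{t,i}\eta_{i,t}^2\Big)^{1/2}.
\]
Here $2\sqrt n\,Tq\Delta=2\Gamma S/(\sqrt n\,\Delta^2)$. By \eqref{eq:M}, \eqref{eq:eta} and the choice of $\delta$, every other term is $\Oh(n^{1/4}\sqrt{\Gamma T}\log T)$. This proves \eqref{eq:ub-ccv}. \hfill$\square$

\section{The Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Notation in this appendix is independent of Appendix~\ref{app:upper}. Let $d=\lfloor p/2\rfloor\ge4$. For $x\in\B^p$, let $x'$ be its first $d$ coordinates and $x''$ the next $d$.

Let $\varphi(\tau)=\cos^2(\pi\tau/2)$ on $[-1,1]$, and let $\varphi=0$ elsewhere. This is a symmetric probability density, and $\sqrt\varphi$ is Lipschitz. If $\xi$ has density $\varphi$, then $(\varphi'/\varphi)(\xi)$ has mean $0$ and second moment $\pi^2$.

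Call a random vector in $\R^d$ or a random matrix in $\R^{d\times d}$ \emph{standard} if its entries are independent copies of $\xi/\sqrt d$. A standard vector always has norm at most $1$. For a standard matrix $U$, a standard vector $\theta$ and a number $\rho>0$, define
\begin{align*}
H(x)&=\|x''-Ux'\|,\\
f_\theta(v)&=\big(\|v\|^2-2\rho\langle\theta,v\rangle+2\rho^2\big)^{1/2}
=\big(\|v-\rho\theta\|^2+\rho^2(2-\|\theta\|^2)\big)^{1/2}.
\end{align*}
The function $H$ is convex, and $H\le1+\sqrt d\le p$ on $\B^p$. The function $f_\theta$ is smooth, convex and $1$-Lipschitz on $\R^d$, and its minimizer is $\rho\theta$.

The key lemma says that $f_\theta$ cannot be minimized without queries at which $H$ is large.

\begin{lemma}\label{lem:key}
There is an absolute constant $c_*\in(0,1]$ with the following property. Let $N\le p^3$ and $\rho,\sigma>0$. Let $U$ and $\theta$ be standard, let $\xi_j,\xi'_j$ $(j\in[N])$ have density $\varphi$, and let $\mathcal F_0$ be a $\sigma$-algebra, all mutually independent. Let $a\in\R^d$ and $\mathcal I\subseteq[N]$ be $\mathcal F_0$-measurable. For $j\in[N]$, let the query $x_j\in\B^p$ be $\mathcal F_{j-1}$-measurable, and let $\mathcal F_j$ be generated by $\mathcal F_{j-1}$ and the observations
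\[
Y_j=e^{\xi_j}H(x_j)\qquad\text{and, if }j\in\mathcal I,\qquad Y'_j=f_\theta(x'_j-a)+\sigma\xi'_j.
\]
If
\begin{equation}\label{eq:cheap}
\rho\,\min\Big\{\rho\,\E|\mathcal I|,\ \E\sum_{j\in\mathcal I}H(x_j)\Big\}\le\sigma^2p^2,
\end{equation}
then $\E[f_\theta(x'_j-a)-\min f_\theta]\ge c_*\rho$ for every $j\in[N]$.
\end{lemma}

\begin{proof}
\emph{Posterior Fisher information.} By Bayes' rule, $U$ and $\theta$ are independent given $\mathcal F_j$. The posterior density $P_j$ of $U$ is proportional to the prior times the factors $\varphi(\log Y_k-\log H(x_k))$, over $k\le j$ with $x'_k\ne0$. Queries with $x'_k=0$ carry no information about $U$. The posterior density $P'_j$ of $\theta$ is proportional to the prior times the factors $\varphi((Y'_k-f_\theta(x'_k-a))/\sigma)$, over $k\le j$ in $\mathcal I$.

Both $\sqrt{P_j}$ and $\sqrt{P'_j}$ are Lipschitz with compact support. The logarithm causes no difficulty, because the $k$th factor vanishes where $H(x_k)\le Y_k/e$. Regarding $\nabla\log P_j(U)$ as a $d\times d$ matrix, define
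\[
J_j=\E\big[(\nabla\log P_j(U))^\top\nabla\log P_j(U)\,\big|\,\mathcal F_j\big],\qquad
J'_j=\E\big[\nabla\log P'_j(\theta)(\nabla\log P'_j(\theta))^\top\,\big|\,\mathcal F_j\big].
\]
Then $J_0=\pi^2d^2I$ and $J'_0=\pi^2dI$.

Suppose that $x'_j\ne0$, and put $\gamma_j=\E[H(x_j)^{-2}\mid\mathcal F_{j-1}]$. For a unit vector $v$, write $U=U^\perp+wv^\top$ with $w=Uv$. Then $H(x_j)=\|x''_j-U^\perp x'_j-\langle v,x'_j\rangle w\|$. Apply Lemma~\ref{lem:basic}(b) to $\sqrt{P_{j-1}}$ as a function of $w$, and integrate over $U^\perp$. This gives $\langle v,x'_j\rangle^2\gamma_j\le v^\top J_{j-1}v/(d-2)^2$. Hence $\gamma_j$ is finite and
\begin{equation}\label{eq:hardy}
\gamma_j\,x'_jx_j'^\top\preceq4J_{j-1}/d^2.
\end{equation}

\emph{Increments.} Observing $Y_j$ adds the matrix
\[
(\varphi'/\varphi)(\xi_j)\,\frac{(x''_j-Ux'_j)\,x_j'^\top}{H(x_j)^2}
\]
to $\nabla\log P_{j-1}(U)$. Its first factor is centered and independent of $(\mathcal F_{j-1},U)$. By the tower property,
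\begin{equation}\label{eq:incJ}
\E[J_j\mid\mathcal F_{j-1}]=J_{j-1}+\pi^2\gamma_j\,x'_jx_j'^\top.
\end{equation}
Next, $\nabla_\theta f_\theta(v)=-\rho v/f_\theta(v)$, and $f_\theta(v)^2\ge(\|v\|-\rho)^2+\rho^2\ge\max\{\rho^2,\|v\|^2/2\}$. Put $v_j=x'_j-a$ and $\alpha_j=\min\{1,2\rho^2/\|v_j\|^2\}$. The same argument gives, whether or not $x'_j=0$,
\begin{equation}\label{eq:incJp}
\E[J'_j\mid\mathcal F_{j-1}]\preceq J'_{j-1}+\mathbf 1_{\{j\in\mathcal I\}}\frac{\pi^2\alpha_j}{\sigma^2}\,v_jv_j^\top.
\end{equation}

\emph{A joint potential.} Let $Q$ be an $\mathcal F_0$-measurable $d\times(d-1)$ matrix whose columns are orthonormal and orthogonal to $a$. Put
\[
\Lambda_j=I+Q^\top\big(J_j/d^2+J'_j/d\big)Q,\qquad
b_j=Q^\top x'_j=Q^\top v_j,\qquad
\ell_j=b_j^\top\Lambda_{j-1}^{-1}b_j,
\]
and let $\bar H_j=\E[H(x_j)\mid\mathcal F_{j-1}]$.

If $x'_j\neq0$, then \eqref{eq:hardy} gives $\gamma_jb_jb_j^\top\preceq4\Lambda_{j-1}$, that is, $\gamma_j\ell_j\le4$. By Jensen's inequality, $\gamma_j\ge\bar H_j^{-2}$, so $\ell_j\le4\bar H_j^2$. Also $\ell_j\le\|v_j\|^2$. Therefore
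\[
\alpha_j\ell_j\le\min\{4\bar H_j^2,2\rho^2\}\le4\rho\min\{\rho,\bar H_j\}.
\]
Concavity of $\log\det$, together with \eqref{eq:incJ} and \eqref{eq:incJp}, now gives
\[
\E[\log\det\Lambda_j\mid\mathcal F_{j-1}]-\log\det\Lambda_{j-1}
\le\frac{4\pi^2}{d^2}+\mathbf 1_{\{j\in\mathcal I\}}\frac{4\pi^2\rho}{\sigma^2d}\min\{\rho,\bar H_j\}.
\]
This also holds if $x'_j=0$, since then $J_j=J_{j-1}$ and $b_j=0$. Summing and using \eqref{eq:cheap}, we find that for all $j\le N$,
\[
\frac{\E[\log\det\Lambda_j]}{d-1}\le\log(1+2\pi^2)+\frac{4\pi^2p^3}{d^2(d-1)}+\frac{4\pi^2p^2}{d(d-1)}\le C_*,
\]
where $C_*$ is an absolute constant.

\emph{Conclusion.} Let $\hat\theta=\mathcal P_{\B^d}(v_j/\rho)$. By Lemma~\ref{lem:basic}(c), the bound $Q^\top J'_{j-1}Q\preceq d\Lambda_{j-1}$ and the arithmetic--geometric mean inequality,
\[
\E[\|\theta-\hat\theta\|^2\mid\mathcal F_{j-1}]\ge\tfrac1d\tr\Lambda_{j-1}^{-1}\ge\tfrac34(\det\Lambda_{j-1})^{-1/(d-1)}.
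\]
Jensen's inequality gives $\E\|\theta-\hat\theta\|^2\ge\frac34e^{-C_*}$. With $\tau=\|v_j/\rho-\theta\|$, we have
\[
f_\theta(v_j)-\min f_\theta=\frac{\rho^2\tau^2}{f_\theta(v_j)+\min f_\theta}\ge\frac{\rho\tau^2}{\tau+2\sqrt2}\ge\frac\rho5\min\{\tau,2\}^2\ge\frac\rho5\|\theta-\hat\theta\|^2.
\]
The lemma follows with $c_*=\frac3{20}e^{-C_*}$.
\end{proof}

We now prove Theorem~\ref{thm:lower}. Fix an algorithm that achieves $(\varepsilon,V)$, and take $p_0$ sufficiently large throughout. We draw the instance at random before the first iteration. The guarantees of the algorithm hold conditionally on each admissible realization. On other realizations the algorithm is still defined, by Definition~\ref{def:alg}. To apply Lemma~\ref{lem:key}, we list the $nT\le p^3$ decisions in order of iteration.

Both constructions use a standard matrix $U$ and independent variables $\xi_{i,t},\xi'_{i,t}$ with density $\varphi$. The unit sphere of $\R^d$ has a $\frac14$-net of size $9^d$. Hoeffding's inequality over pairs of net points gives
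\[
\Pr(\|U\|>7)\le81^de^{-3.5^2d/2}\le e^{-d}.
\]
Put $c^0_{i,t}(x)=\frac18e^{\xi_{i,t}-1}H(x)$. If $\|U\|\le7$, this function is convex and $1$-Lipschitz, and $H/60\le c^0_{i,t}\le1$ on $\B^p$. Whenever $c_{i,t}\ge c^0_{i,t}$ for all $i$ and $t$, we have
\begin{equation}\label{eq:ccvH}
\CCV\ge\frac1{60\sqrt n}\sum_{t,i}H(x_{i,t}).
\end{equation}

\textbf{(i) The bound $V=\Omega(n^{1/4}p\sqrt T)$.} Here a second constraint appears rarely. The agents must either keep violating it, or explore all the time in order to learn it.

Let $\rho=1/8$, $\sigma=c_*\rho/8$ and $\varpi=p/(n^{3/4}\sqrt T)$. Since $T\ge\sqrt n\,p^2$, we have $\varpi\le1/n$. Let $\theta$ be standard, let $f_0=\rho(2-\E\|\theta\|^2)^{1/2}$, and let $\iota_{i,t}$ be independent Bernoulli variables with mean $\varpi$. Define
\[
l_{i,t}(x)=\tfrac\mu2\|x\|^2,\qquad
c_{i,t}(x)=\max\Big\{c^0_{i,t}(x),\ \tfrac18\iota_{i,t}\big(f_\theta(x')+\sigma\xi'_{i,t}-f_0-2\sigma\big)\Big\}.
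\]
Let $\mathcal A$ be the event that $\|U\|\le7$ and $|\min f_\theta-f_0|\le\sigma$. Hoeffding's inequality for $\|\theta\|^2$ gives $\Pr(\mathcal A^c)\le e^{-d}+2e^{-2d\sigma^2}\le p^{-5}$. On $\mathcal A$, the point $(\rho\theta,\rho U\theta)$, padded with a zero if $p$ is odd, lies in $\B^p$ and satisfies every constraint. So the instance is admissible on $\mathcal A$. By \eqref{eq:ccvH} and $\sum_{t,i}H(x_{i,t})\le p^4$,
\begin{equation}\label{eq:HV}
\mathcal H:=\E\sum_{t,i}H(x_{i,t})\le60\sqrt n\,V+1.
\end{equation}

If $\rho\varpi\mathcal H>\sigma^2p^2$, then \eqref{eq:HV} gives $V=\Omega(p^2/(\varpi\sqrt n))=\Omega(n^{1/4}p\sqrt T)$.

Otherwise, apply Lemma~\ref{lem:key} with $a=0$ and $\mathcal I=\{(i,t):\iota_{i,t}=1\}$, and with $\mathcal F_0$ generated by the seed and all $\iota_{i,t}$. The feedback of the algorithm is a function of the information available in that lemma. The variables $\iota_{1,t},\dots,\iota_{n,t}$ are independent of $(x_{i,t},U,\theta)$. Hence $\E\sum_{\mathcal I}H(x_{i,t})=\varpi\mathcal H$, and \eqref{eq:cheap} holds. It follows that
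\[
\gap_{i,t}:=f_\theta(x'_{i,t})-\min f_\theta\in[0,2]
\]
has mean at least $8\sigma$, and so $\E[\mathbf 1_{\mathcal A}\,\gap_{i,t}]\ge7\sigma$.

With probability at least $n\varpi/2$, some agent $j$ has $\iota_{j,t}=1$. In that case, on $\mathcal A$, we have $\|[c_t(x_{i,t})]_+\|\ge(\gap_{i,t}-4\sigma)/8$. By the same independence,
\[
V\ge T\cdot\frac{n\varpi}2\cdot\frac{3\sigma}8=\Omega(n^{1/4}p\sqrt T).
\]

\textbf{(ii) The trade-off.} Here the minimizer of the loss moves in $K$ small steps. Low regret forces the agents to learn most of these steps, and learning each one costs violation.

Let $\varepsilon_0=(c_*/256)^2/1600$, and assume for now that $p^{-2/5}\le\varepsilon\le\varepsilon_0$. Put
\[
\rho=\frac{256\,\varepsilon}{c_*},\qquad K=\Big\lfloor\frac{\varepsilon_0}{\varepsilon(\varepsilon+\mu)}\Big\rfloor.
\]
Then $1\le K\le p^{4/5}\le T$, and
\begin{equation}\label{eq:K}
K\ge\frac{\varepsilon_0}{2\varepsilon(\varepsilon+\mu)},\qquad 1600K\rho^2\le\frac{\varepsilon}{\varepsilon+\mu}.
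\end{equation}

\textbf{(ii-1) The instance.} Split $[T]$ into $K$ consecutive stages with lengths between $T/(2K)$ and $2T/K$. Let $\theta_1,\dots,\theta_K$ be independent standard vectors, and put $a_k=\rho(\theta_1+\dots+\theta_k)$ and $a_0=0$. For $v\in\R^d$, define
\[
F_k(v)=f_{\theta_k}(v-a_{k-1}),\qquad
\tilde F_k(v)=\min_{\tau\in[0,1]}\big\{F_k\big(v-\tau(a_K-a_k)\big)+16\varepsilon\tau\big\}.
\]
The function $\tilde F_k$ is nonnegative, convex and $1$-Lipschitz. Since $a_k$ minimizes $F_k$, the choice $\tau=1$ gives
\begin{equation}\label{eq:near}
\tilde F_k(a_K)\le\min F_k+16\varepsilon.
\end{equation}
By convexity in $\tau$,
\begin{equation}\label{eq:hide}
\tilde F_k(v)=F_k(v)\qquad\text{whenever}\qquad\langle\nabla F_k(v),a_K-a_k\rangle\le16\varepsilon.
\end{equation}
For $t$ in stage $k$, let
\[
l_{i,t}(x)=\tfrac18\big(\tilde F_k(x')+\xi'_{i,t}\big)+\tfrac\mu2\|x\|^2,\qquad c_{i,t}=c^0_{i,t}.
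\]

Let $\mathcal A$ now be the event that $\|U\|\le7$ and $\|a_K\|\le5\rho\sqrt K$. Hoeffding's inequality over a $\frac12$-net of size $5^d$ bounds the failure probability of the second condition by $5^de^{-2.5^2d/2}\le e^{-d}$.

On $\mathcal A$, the point $y=(a_K,Ua_K)$, padded as before, has $\|y\|^2\le1600K\rho^2$. By \eqref{eq:K}, $y\in\B^p$ and $\mu\|y\|^2\le\varepsilon$. Also $H(y)=0$, so $y\in\mathcal X_T$. By \eqref{eq:near}, $0\le\tilde F_k\le3$ on $\B^d$. As $\mu\le1/2$, the instance is admissible on $\mathcal A$.

\textbf{(ii-2) An ideal run.} Run the algorithm a second time with the same randomness, but with $F_k$ in place of $\tilde F_k$. From now on $x_{i,t}$ denotes the decisions of this ideal run. For $t$ in stage $k$, put
\[
\gap_{i,t}=F_k(x'_{i,t})-\min F_k,
\]
which lies between $0$ and $1+K\rho\le p$.

In stage $k$ of the ideal run, the vector $\nabla F_k(x'_{i,t})$ has norm at most $1$ and is independent of $\theta_{k+1},\dots,\theta_K$. By Hoeffding's inequality and $K\rho^2\le1$, the condition in \eqref{eq:hide} fails at $x'_{i,t}$ with probability at most $e^{-128d\varepsilon^2}\le e^{-p^{1/5}}$. Let $\mathcal A'$ be the event that it never fails. Then $\Pr((\mathcal A\cap\mathcal A')^c)\le p^{-5}$. On $\mathcal A'$, the two runs coincide, by induction on $t$. In particular, \eqref{eq:HV} holds for the ideal run.

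The variables $\xi'_{i,t}$ cancel in the regret. Comparing with $y$ and using \eqref{eq:near}, the real run satisfies
\[
\Reg\ge\frac1{8n}\sum_{t,i}\gap_{i,t}-4\varepsilon T\qquad\text{on }\mathcal A\cap\mathcal A'.
\]
On the rest of $\mathcal A$, it satisfies $\Reg\ge-2T$. Hence
\begin{equation}\label{eq:reggap}
\varepsilon T\ge\E[\mathbf 1_{\mathcal A}\Reg]\ge\frac1{8n}\E\sum_{t,i}\gap_{i,t}-4\varepsilon T-1.
\end{equation}

\textbf{(ii-3) Most stages are expensive.} Let $\mathcal H_k$ be the part of $\mathcal H$ contributed by stage $k$. Call stage $k$ \emph{cheap} if
\[
\rho\min\{2\rho nT/K,\ \mathcal H_k\}\le p^2.
\]
Apply Lemma~\ref{lem:key} to the ideal run up to the end of a cheap stage $k$. Take $\theta=\theta_k$, $a=a_{k-1}$ and $\sigma=1$, and let $\mathcal I$ consist of the decisions of stage $k$. Let $\mathcal F_0$ be generated by the seed, by $\theta_1,\dots,\theta_{k-1}$, and by the variables $\xi'_{i,t}$ of earlier stages. The earlier loss values are then functions of $\mathcal F_0$ and the decisions, so the hypotheses of the lemma hold. We conclude that $\E[\gap_{i,t}]\ge c_*\rho=256\varepsilon$ throughout stage $k$.

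If at least half of the stages were cheap, they would cover at least $T/4$ iterations. Then \eqref{eq:reggap} would give $\varepsilon T\ge4\varepsilon T-1$, which is false because $\varepsilon T\ge1$. So more than half of the stages are not cheap, and therefore
\[
\frac{2\rho^2nT}K>p^2\qquad\text{and}\qquad\mathcal H>\frac{Kp^2}{2\rho}.
\]
By \eqref{eq:K}, the first inequality gives \eqref{eq:lb-reg}. By \eqref{eq:K} and \eqref{eq:HV}, the second gives
\[
V=\Omega\Big(\frac{p^2}{\sqrt n\,\varepsilon^2(\varepsilon+\mu)}\Big).
\]
Together with part (i), this proves \eqref{eq:lb-ccv}.

\textbf{(iii) The remaining values of $\varepsilon$.} If $\varepsilon<p^{-2/5}$, the algorithm also achieves $(p^{-2/5},V)$. Part (ii) and $nT\le p^3$ then give $p^{-6/5}=\Omega(1/p)$, which is impossible for large $p$.

If $\varepsilon>\varepsilon_0$, then \eqref{eq:lb-reg} holds for any $c\le\varepsilon_0^4$, because $nT\ge p^2$. The first term in \eqref{eq:lb-ccv} is at most $\varepsilon_0^{-3}p^2\le\varepsilon_0^{-3}n^{1/4}p\sqrt T$. So \eqref{eq:lb-ccv} follows from part (i) after decreasing $c$. \hfill$\square$

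\end{document}
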